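# Stochastic Shortest Path with Costs Changing in Real Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial stochastic shortest path (SSP) problem, costs are frozen during each episode and episodes never overlap. We remove both restrictions. Costs change at every step of a global clock, and $K$ trips depart at arbitrary times, so many of them may be on the road together. For known transitions we determine the minimax regret of every departure schedule and every feedback delay, up to logarithmic factors. Without delay, two trips interfere only if they depart within about $D$ steps of each other, where $D$ is the diameter, however long they then share the road. With one departure per step the minimax regret is $\tilde\Theta(D\sqrt{T_\star K})$, where $T_\star$ is the expected time of the best policy, while fixing each trip's policy at departure forces $\Omega(T_\star\sqrt{DK})$. Our algorithms allow zero costs and need no bound on $T_\star$, even for high probability guarantees. With unknown transitions and a bounded fleet, the regret grows by an additive term that does not depend on $T_\star$.

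## 1 Introduction

Stochastic shortest path (SSP) is the standard model of goal-oriented reinforcement learning. An agent moves in a Markov decision process (MDP) and pays for every move until it reaches a goal state. Nothing bounds in advance how long this takes. Rosenberg and Mansour [2021] added adversarial costs to the model, motivated by navigation in changing traffic.

Their model, like the work that followed it, lets costs change only between episodes. Traffic conditions stay fixed while a car is on the road, however long the drive, and the next car waits until the previous one has arrived. Neither assumption holds for a navigation service or a packet network.

In this work we study *real-time* adversarial SSP. The cost function changes at every step and is revealed $d\ge0$ steps later. Trips depart at arbitrary times and may overlap. The learner competes with the best policy in hindsight, started at the same departure times.

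The new difficulty is that a good policy may be slow. Its expected time $T_\star$ can be much larger than the diameter $D$, and its running time can have a heavy tail. Many further trips have then left before the cost of a trip is known. Treating this as delayed feedback for an episodic algorithm provably loses a factor of $\sqrt{T_\star/D}$ (Theorem 5). Trips must be replanned on the road, using what the trips ahead of them have seen.

Our main result is that the length of the overlap does not matter. Cut time into windows of length about $D+d$, and let $K_m$ be the number of windows with at least $m$ departures. Up to logarithmic factors, the minimax regret is $\Psi(T_\star)$, where

$$
\Psi(T)=\sum_{m\ge1}\min\Big\{DK_m,\ \sqrt{DTK_m}\Big\}. \tag{1}
$$

| Departures | Order of $\Psi(T_\star)$ for large $K$ |
|---|---|
| At least $D+d$ steps apart | $\sqrt{DT_\star K}$ |
| One per step, $d=0$ | $D\sqrt{T_\star K}$ |
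| $\lambda\ge1$ per step | $\sqrt{\lambda(D+d)DT_\star K}$ |

The first row equals the minimax regret of the episodic problem, although costs now change at every step and $T_\star/(D+d)$ trips may be on the road together.

Our contributions are the following. First, we give an algorithm with expected regret $\tilde O(\Psi(T_\star))$ that does not know $T_\star$ or the schedule. It plans about $D+d$ steps at a time against learned tolls. Second, we obtain a high probability bound, still without knowing $T_\star$. Third, for one departure per step we give an optimal rule in which states communicate only with their neighbors. Then we prove a matching lower bound for every fixed schedule. Finally, we handle unknown transitions and unknown diameter.

**Related work.** Planning in SSP was analyzed by Bertsekas and Tsitsiklis [1991]. Regret minimization with stochastic costs began with Tarbouriech et al. [2020] and Rosenberg et al. [2020], and its minimax rate was settled by Cohen et al. [2021] and Tarbouriech et al. [2021].

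For adversarial costs bounded below by $c_{\min}$, Rosenberg and Mansour [2021] proved regret $\tilde O(D\sqrt K/c_{\min})$ with known transitions. We borrow their mid-episode switch to a fast policy. Chen et al. [2021] showed that the episodic minimax regret is $\tilde\Theta(\sqrt{DT_\star K})$, and their high probability bound requires knowing $T_\star$. With unknown transitions, Chen and Luo [2021] obtained $\tilde O(|S|\sqrt{|A|DT_\star K})$, given bounds on hitting times. Later work treats policy optimization [Chen et al., 2022] and sparse costs [Johnson et al., 2025]. All these adversarial results assume frozen costs and disjoint episodes.

Finite-horizon adversarial MDPs are now well understood [Zimin and Neu, 2013; Rosenberg and Mansour, 2019; Li and Tsuchiya, 2026], and have been studied with feedback delayed by whole episodes [Lancewicki et al., 2022]. Costs that change at every step appear in average-cost online MDPs [Even-Dar et al., 2009], which have one trajectory, no goal, and uniformly mixing policies.

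Several of our tools have precedents. Our tolls are a form of defensive forecasting [Vovk et al., 2005], related to the betting mechanism of Zhao and Ermon [2021]. Noarov et al. [2023] obtain no-regret shortest paths by best responding to unbiased cost forecasts, with each path completed within a round. Our planner computes the traffic equilibrium of Beckmann et al. [1956]. Running several copies of a learner is a standard response to delay [Weinberger and Ordentlich, 2002; Joulani et al., 2013]. The new step is to forecast the planner's own future values, in a way that loses nothing as the forecasts are chained along a long trip.

## 2 Preliminaries

An instance consists of a finite MDP $(S,A,P,s_0,g)$ with goal $g\notin S$, and cost functions $c_t:S\times A\to[0,1]$ for $t=1,2,\dots$. The costs are arbitrary but fixed in advance. The function $c_t$ is revealed at the end of step $t+d$, and there is no other feedback on costs. The learner knows $d$ and the number of trips $K\ge2$.

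Trip $k$ departs from $s_0$ at time $t_k$, where $t_1\le\dots\le t_K$. Departures are announced when they happen and may depend on the past. For example, a trip may start when the previous one ends. At *age* $h\ge1$, that is, at time $t_k+h-1$, trip $k$ is in an observed state $s_h$ and the learner picks its action $a_h$. The trip pays $c^k_h(s_h,a_h)$, where $c^k_h=c_{t_k+h-1}$, and moves according to $P$, independently of other trips. Let $C_k$ be its total cost until it reaches $g$.

**Proper Policies.** A stationary policy $\pi$ is *proper* if it reaches $g$ with probability one from every state. We assume that such a policy exists. Let $T^\pi(s)$ be its expected time to the goal, and write $T^\pi=T^\pi(s_0)$. The *fast policy* $\pi^f$ minimizes $T^\pi(s)$ for all $s$. For convenience, $D$ denotes the SSP-diameter $\max_sT^{\pi^f}(s)$ rounded up to a power of two, and $B$ denotes $D+d$ rounded up to a power of two.

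**Occupancy Measures.** Let $q^\pi_h(s,a)$ be the probability that a trip following $\pi$ takes $(s,a)$ at age $h$. Then $\sum_h\|q^\pi_h\|_1=T^\pi$. The expected cost of $\pi$ when it departs at $t_k$ is $J^\pi_k=\sum_{h\ge1}\langle q^\pi_h,c^k_h\rangle$. Costs, prices and values are zero at $g$.

**Learning Formulation.** Let $\pi^\star$ minimize $\sum_kJ_k^\pi$ over deterministic proper policies, and let $T_\star=T^{\pi^\star}$. The regret is

$$
R_K=\sum_{k=1}^KC_k-\sum_{k=1}^KJ^{\pi^\star}_k,
$$

and it is infinite if some trip never ends. Our upper bounds hold equally against any proper $\pi$ chosen in hindsight, with $T^\pi$ in place of $T_\star$.

The *windows* are the time intervals $(jB,(j+1)B]$ for $j\ge0$. They define $K_m$ and $\Psi$ in Eq. (1). If no window has more than $n$ departures, then $\Psi(T)\le\sqrt{nDTK}$. The notation $\tilde O$ hides logarithms of $K,B,|S|,|A|$ and $1/\delta$.

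## 3 Known Transition Function

Section 3.1 presents the algorithm and its expected regret. Section 3.2 gives the high probability bound, Section 3.3 the local rule, and Section 3.4 the lower bounds. Throughout, set

$$
I=\Big\lceil \frac{KD}{B}\Big\rceil,\qquad H=IB,\qquad w_0=\frac1{10DK^3H|S||A|},\qquad \Lambda=\log\frac{2K}{w_0}.
$$

### 3.1 Planning Against Tolls

**Tolls.** A *toll* is a one-dimensional forecaster. In each round it receives a demand $x\ge0$, quotes a price $p\in[0,1]$, and later learns a true value $v\in[0,1]$.

Let $\Theta$ be the set of powers of two in $(\frac1{2DK},\frac12]$. The toll keeps weights $(w_\theta)_{\theta\in\Theta}$, all initially $w_0$, which define the supply curve

$$
\sigma(p)=\sum_{\theta\in\Theta}\frac{w_\theta}{1-\theta p}.
$$

Its price $p(x)$ is $0$ if $x\le\sigma(0)$, is $1$ if $x\ge\sigma(1)$, and solves $\sigma(p)=x$ otherwise. Thus $p(x)$ is continuous and nondecreasing. After learning $v$, the toll updates

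$$
w_\theta\leftarrow\max\Big\{w_0,\ w_\theta\frac{1-\theta v}{1-\theta p}\Big\}.
$$

Let $\psi_\theta(u)=-\frac1\theta\log(1-\theta u)$, a slightly convex approximation of $u$. The next lemma says that a toll collects enough to cover the true value of what it sells, and yet barely overcharges a customer with constant demand.

**Lemma 1.** *Over any sequence of at most $K$ rounds $r$, the following hold.*

*(a) $\sum_rx_r(v_r-p_r)\le5DK^2w_0$.*

*(b) If all demands are at most $2K$, then for every $\theta\in\Theta$ the sum of $\psi_\theta(p_r)-\psi_\theta(v_r)$ over any interval of rounds is at most $\Lambda/\theta$.*

**Lanes and legs.** Our algorithm SSP-TOLL assigns the $m$-th departure of window $j$ to the *lane* $(m,\ j\bmod3)$. Trips in one lane depart more than $2B$ steps apart, but may overlap for much longer.

The first $H$ ages of a trip are split into $I$ *legs*, where leg $i$ consists of the ages $(i-1)B<h\le iB$. At any age the trip may *switch* permanently to the fast policy, which the planner counts as a payment of $D$. At age $H+1$ it must switch.

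Every lane has its own tolls, and each toll plays one round per trip of the lane, even if its demand is zero. There are two kinds.

- The *road toll* $p_{h,s,a}$, for $h\le H$, forecasts the cost $c^k_h(s,a)$.
- The *junction toll* $p_{i,s}$, for $2\le i\le I$, forecasts the planner's value of starting leg $i$ at $s$, in units of $D$.

We also set $p_{I+1,s}\equiv1$.

**Planning a leg.** Fix a trip $k$ and drop it from the notation. At departure it receives compact convex sets $\mathcal P(s,a)$ of next-state distributions. In this section $\mathcal P(s,a)=\{P(\cdot\mid s,a)\}$.

Leg $i$ is planned at time $t_k+(i-1)B$ from an entry mass $\mu_i\in\mathbb R_+^S$, defined in Eq. (3) below. A *flow* consists of nonnegative moving masses $x_h(s,a,s')$ and switching masses $z_h(s)$ for the ages $h$ of the leg. Writing $x_h(s,a)=\sum_{s'\in S\cup\{g\}}x_h(s,a,s')$, we require $x_h(s,a,\cdot)\in x_h(s,a)\mathcal P(s,a)$ and

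$$
z_h(s)+\sum_ax_h(s,a)=
\begin{cases}\mu_i(s)&\text{at the first age of the leg},\\ \sum_{s',a'}x_{h-1}(s',a',s)&\text{at later ages}.\end{cases}
$$

The exit mass is $\nu_i(s)=\sum_{s',a'}x_{iB}(s',a',s)$ for $s\in S$. The algorithm picks a flow minimizing the convex function

$$
\sum_{h,s,a}\int_0^{x_h(s,a)}p_{h,s,a}(y)\,dy+D\sum_s\int_0^{\nu_i(s)}p_{i+1,s}(y)\,dy+D\sum_{h,s}z_h(s). \tag{2}
$$

As usual, we treat this convex program as solved exactly. The algorithm then takes four steps.

1. It records the prices $\hat c_h(s,a)=p_{h,s,a}(x_h(s,a))$ and $\hat V_{i+1}(s)=Dp_{i+1,s}(\nu_i(s))$.
2. By backward induction it computes the optimal value $V_i(s)$ of the leg from every $s$. This uses costs $\hat c_h$, terminal cost $\hat V_{i+1}$, switching cost $D$, and the best transitions in $\mathcal P$. Note that $0\le V_i\le D$.
3. During the leg, the trip at $s$ takes action $a$ or switches with probabilities proportional to $x_h(s,a)$ and $z_h(s)$. If all are zero, it switches.
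4. For $i\ge2$, the junction toll $p_{i,s}$ receives the true value $V_i(s)/D$. Each road toll receives $c_h^k(s,a)$ when it is revealed.

Planning continues through all $I$ legs, even after the real trip has switched or arrived. Every toll used in leg $i$ receives its true value by time $t_k+(i+1)B$, before the next trip of the lane needs it.

The flows define a Markov process, the *planned trip*, which acts as in step 3 and has transitions $x_h(s,a,\cdot)/x_h(s,a)$. It ends when it switches or reaches $g$. Denote its expectation by $\hat{\mathbb E}$. Let $X_i$ be its cost in leg $i$ under the true costs $c^k_h$, counting $D$ for a switch. Let $X_{I+1}$ be $D$ if it switches at age $H+1$ and $0$ otherwise, and put $X=\sum_iX_i$. For a parameter $\beta\in[0,\frac1{8B}]$, the entry mass is

$$
\mu_i(s)=\hat{\mathbb E}\big[W_i\,\mathbb I\{s_{(i-1)B+1}=s\}\big],\qquad W_i=\exp\Big(\beta\sum_{j\le i-2}X_j\Big). \tag{3}
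$$

The costs of legs up to $i-2$ are known when leg $i$ is planned, so $\mu_i$ is computed by a forward recursion. For $\beta=0$ and $i\ge2$ it is simply $\nu_{i-1}$.

Later departures never affect a plan. Given the cost sequence, *the whole plan of a trip is determined at its departure*, although the learner discovers it one leg at a time.

**Analysis.** We think of $V^k_1(s_0)\le D$ as the fare of trip $k$. Let

$$
Q=\sum_kV^k_1(s_0),\qquad G=\sum_kG_k,\qquad G_k=\frac{\hat{\mathbb E}[e^{\beta X^k}]-1}\beta,
$$

with $G_k=\hat{\mathbb E}[X^k]$ when $\beta=0$. The fares cover the planned costs, and they are competitive with every policy. Both statements are deterministic, and hold for any number of trips up to $K$.

**Lemma 2.** *We have $G\le(1+8\beta B)(Q+1)$, and all demands are at most $2K$.*

**Lemma 3.** *If the sets $\mathcal P$ of every trip contain $P$, then every proper $\pi$ satisfies $Q\le\sum_kJ^\pi_k+28\sqrt\Lambda\,\Psi(T^\pi)$.*

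Lemma 3 chains the guarantees of all junction tolls along a trip. Converting each of them to a bound on $\sum(p-v)$ would lose a factor $1+\theta$ at every junction. We instead keep the whole chain in the scale $\psi_\theta$, where Jensen's inequality has the right direction, and convert only once. The proofs are in Appendix A.

**Theorem 1.** *With known transitions and $\beta=0$, SSP-TOLL satisfies*

$$
\mathbb E[R_K]\le28\sqrt\Lambda\;\mathbb E[\Psi(T_\star)]+1.
$$

### 3.2 High Probability Regret Bound

A small expected cost does not prevent a rare and very expensive trip. Earlier algorithms control such trips by limiting their length, which requires $c_{\min}$ or a bound on the time of the best policy.

We instead take $\beta>0$. Eq. (3) then inflates the mass of trajectories that have already paid a lot. They meet higher tolls and are sent to the goal sooner. Each unit of cost creates about $\beta$ units of extra mass, and each unit of mass is worth at most $D$. Hence Lemma 2 controls an exponential moment of the cost almost for free. Appendix B turns this into the following bound.

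**Theorem 2.** *With known transitions and $\beta=\min\big\{\frac1{8B},\sqrt{\frac{\log(1/\delta)}{DBK}}\big\}$, with probability at least $1-\delta$, SSP-TOLL satisfies*

$$
R_K\le O\Big(\sqrt\Lambda\,\Psi(T_\star)+\sqrt{DBK\log\tfrac1\delta}+B\log\tfrac1\delta\Big).
$$

If $d\le D\le T_\star$, then $B\le2D$ and $\Psi(T_\star)\ge D\sqrt K$. The bound is then $\tilde O(\Psi(T_\star))$ for every schedule.

### 3.3 A Local Algorithm for Steady Traffic

Suppose that $t_k=k$ and $d=0$. Then ages, lanes and convex programs are unnecessary. The algorithm SSP-TOLL-LOCAL keeps two tolls per pair $(s,a)$, one for odd steps and one for even steps. Let $\sigma_{s,a}$ be the supply curve currently in use, and put $\sigma_s=\sum_a\sigma_{s,a}$.

Let $\mu_t(s)$ be the expected number of unswitched trips at $s$ at time $t$. At step $t\le K$, each state $s$ does the following.

1. It solves $\sigma_s(p)=\mu_t(s)$, clipped to $[0,\frac D{D+1}]$. Call the result $p_t(s)$, and let $V_t(s)=(D+1)p_t(s)$.
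2. It sets the demands $x_t(s,a)=\sigma_{s,a}(p_t(s))\min\{1,\ \mu_t(s)/\sigma_s(p_t(s))\}$. Each unswitched trip at $s$ takes $a$ with probability $x_t(s,a)/\mu_t(s)$, and switches with the remaining probability.
3. One step later, it gives the toll of $(s,a)$ the true value
$$
v_t(s,a)=\frac{c_t(s,a)+\sum_{s'}P(s'\mid s,a)V_{t+1}(s')}{D+1}.
$$

At step $K+1$ all remaining trips switch, and $V_{K+1}\equiv D$ on $S$. Once $\pi^f$ and $D$ are computed, a state only sends mass to its successors and receives their prices. This is the communication pattern of distributed routing [Gallager, 1977; Boyan and Littman, 1993]. Appendix C proves the following.

**Theorem 3.** *With $t_k=k$ and $d=0$, SSP-TOLL-LOCAL satisfies $\mathbb E[R_K]\le10D\sqrt{T_\star K\Lambda}+1$.*

### 3.4 Lower Bounds

**Theorem 4.** *Let $D\ge8$ be a power of two, and let $T\ge D$. There is a deterministic MDP with three actions, at most $3T$ states and rounded diameter $D$, in which every trip lasts at most $T$ steps, such that the following holds. For every delay, every fixed schedule and every learner that knows them and the MDP, some cost sequence gives*

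$$
\mathbb E[R_K]\ge\frac{\Psi(T)}{128(1+\log K)}.
$$

Together with Theorem 1, this determines the minimax regret of every fixed schedule over instances with $T_\star\le T$.

Call a learner *committed* if each trip follows a policy chosen at its departure. The policy may be randomized and may depend on the trip's own trajectory. This includes the episodic adversarial SSP algorithms cited above, run with delayed feedback.

**Theorem 5.** *Let $t_k=k$ and $d=0$, let $D\ge8$ be a power of two, and let $K\ge T\ge2D$. Every committed learner has expected regret $\Omega(\min\{DK,\ T\sqrt{DK}\})$ on some instance with rounded diameter $D$ and $T_\star\le T$.*

Both theorems are proved in Appendix D.

## 4 Unknown Transition Function

We now assume that $P$ and $D$ are unknown. The learner knows a bound $\Gamma\le|S|+1$ on the number of possible next states of any pair, and may always take $\Gamma=|S|+1$. At most $L$ trips are on the road at any time, as when a fleet of $L$ vehicles serves them. The learner does not need to know $L$.

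Our algorithm SSP-TOLL2 works in *epochs*. Let $N^e(s,a)$ count the visits of all trips to $(s,a)$ before epoch $e$, and let $N^e_+=\max\{1,N^e\}$. Let $\bar P_e$ be the empirical transition function, arbitrary at unvisited pairs. An epoch ends after a step in which the number of visits to some pair within the epoch reaches $N^e_+(s,a)$. Define

$$
\rho_e(s,a)^2=\frac{\log\big(16|S|^2|A|N_+^e(s,a)^2/\delta\big)}{N^e_+(s,a)}.
$$

The confidence set $\mathcal P_e(s,a)$ is the convex set of distributions $\tilde P$ on $S\cup\{g\}$ with

$$
\sum_{s'}\Big(\sqrt{\tilde P(s')}-\sqrt{\bar P_e(s'\mid s,a)}\Big)^2\le\Gamma\rho_e(s,a)^2 .
$$

As in Rosenberg and Mansour [2021], the fast policy is replaced by its optimistic version. This is the minimizing policy in

$$
\tilde T_e(s)=1+\min_a\min_{\tilde P\in\mathcal P_e(s,a)}\langle\tilde P,\tilde T_e\rangle, \tag{4}
$$

where $\tilde T_e$ is the limit of value iteration started at zero.

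SSP-TOLL2 runs SSP-TOLL with three changes.

1. A trip departing in epoch $e$ is planned with the sets $\mathcal P_e$. After switching, it follows the optimistic fast policy of the current epoch.
2. When an epoch ends, all trips on the road switch.
3. A trip also switches after a *surprising* move. A move from $(s,a)$ to $s'$, planned with distribution $\tilde P$, is surprising if $2\sqrt{\tilde P(s')}<\sqrt{\bar P_e(s'\mid s,a)}+\rho_e(s,a)$.

The switches in rules 2 and 3 affect only the real trips. Plans and tolls continue unchanged.

**Estimating the SSP-diameter.** The analysis needs only a bound on the optimistic times, and the learner can compute these. Let $\hat D$ be the smallest power of two that bounds every $\tilde T_e(s)$ computed so far. The algorithm uses $\hat D$ in place of $D$ in all its parameters, and we write $\hat B$ for the resulting leg length. Whenever $\hat D$ grows, a new *phase* begins with fresh lanes and tolls, and the visit counts are kept. In each phase,

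$$
\beta=\min\Big\{\frac1{8\hat B},\ \sqrt{\frac{\Gamma|S||A|}{\hat D\hat BK}}\Big\}.
$$

**Theorem 6.** *With probability at least $1-\delta$, all trips of SSP-TOLL2 reach the goal and*

$$
R_K\le\tilde O\Big(\Psi(T_\star)+\sqrt{DB\Gamma|S||A|K}+B\Gamma|S||A|+D|S||A|L\Big).
$$

For $d\le D$ the second term is of order $D\sqrt{\Gamma|S||A|K}$. This is within $\sqrt\Gamma$ of the $\Omega(D\sqrt{|S||A|K})$ lower bound for a single vehicle and constant costs [Rosenberg et al., 2020].

The proof in Appendix E changes measure from the planned trips to the real ones. Each real move costs $O(\Gamma\rho_e^2)$ in the exponent, and these terms sum to $\tilde O(\Gamma|S||A|)$ however long the trips are. Since Lemma 2 already controls an exponential moment, no hitting time multiplies the estimation error.

## 5 Discussion

**Real-time vs episodic SSP.** With one lane and a single leg of length $KD$, SSP-TOLL uses no feedback during a trip. It can then be run in the episodic model, where Lemmas 2 and 3 recover the expected regret $\tilde O(\sqrt{DT_\star K})$ of Chen et al. [2021]. Theorems 2 and 6, in contrast, rely on feedback during a trip. They do not settle the corresponding questions for feedback that arrives only at the end of an episode.

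**The adversary.** Departure times may adapt to the learner, but costs may not react to the current position of a trip. Some such restriction is necessary. If a trip moves to one of two states at random and the adversary charges only the occupied one, the learner pays twice the expected cost of any policy.

**Future work.** With unknown transitions we do not know whether the factor $\sqrt\Gamma$ or the term $D|S||A|L$ is needed. Theorem 4 uses order $T$ states, so better bounds may hold for smaller MDPs. Real-time SSP with bandit feedback is also open.

## Appendix A: Proofs for Section 3.1

### A.1 Proof of Lemma 1

(a) Let $\Phi=\sum_\theta w_\theta/\theta$. It is nonnegative and initially at most $4DKw_0$. Before the maximum with $w_0$ is taken, an update changes it by

$$
\sum_\theta\frac{w_\theta}\theta\Big(\frac{1-\theta v}{1-\theta p}-1\Big)=\sigma(p)(p-v)\le x(p-v).
$$

The inequality is an equality if $0<p<1$. If $p=0$, it holds because $\sigma(p)\ge x$ and $p-v\le0$. If $p=1$, it holds because $\sigma(p)\le x$ and $p-v\ge0$.

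Each updated weight is at least $(1-\theta)w_0$, so the maximum adds at most $|\Theta|w_0\le DKw_0$ to $\Phi$. Summing over rounds gives $\sum_rx_r(v_r-p_r)\le4DKw_0+DK^2w_0\le 5DK^2w_0$.

(b) Every update satisfies

$$
\log w_\theta^{\rm new}-\log w_\theta\ge\theta\big(\psi_\theta(p)-\psi_\theta(v)\big).
$$

It thus suffices to show that the weights stay in $[w_0,2K]$. If $p=0$, no weight increases. If $p>0$, then $w_\theta\frac{1-\theta v}{1-\theta p}\le\sigma(p)\le x\le2K$. ∎

### A.2 Proof of Lemma 2

Fix a trip and a leg. The function (2) is convex and continuously differentiable, and the flows form a compact convex set. Hence a minimizer exists, and it also minimizes the linearization of (2) at that minimizer. This linearization is the cost of a flow under the recorded prices, and by backward induction its minimum is $\langle\mu_i,V_i\rangle$. Therefore

$$
\sum_h\langle x_h,\hat c_h\rangle+D\sum_h\|z_h\|_1+\langle\nu_i,\hat V_{i+1}\rangle=\langle\mu_i,V_i\rangle. \tag{5}
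$$

The planned trip is Markov, and $W_i$ is determined before leg $i$. So $x_h(s,a)=\hat{\mathbb E}[W_i\mathbb I\{s_h=s,a_h=a\}]$, and likewise for $z_h$ and $\nu_i$. Put $V_{I+1}\equiv D$ on $S$. By Eq. (5), for $i\le I$,

$$
\hat{\mathbb E}[W_iX_i]=\langle\mu_i,V_i\rangle-\langle\nu_i,V_{i+1}\rangle+\Big[\sum_h\langle x_h,c^k_h-\hat c_h\rangle+\langle\nu_i,V_{i+1}-\hat V_{i+1}\rangle\Big].
$$

Also, $\hat{\mathbb E}[W_{I+1}X_{I+1}]=\langle\mu_{I+1},V_{I+1}\rangle$.

There are at most $K$ lanes. Each has $H|S||A|$ road tolls and at most $I|S|$ junction tolls, whose errors are multiplied by $D$. Since $ID\le H$, Lemma 1(a) bounds the sum of all brackets by $2KH|S||A|\cdot5DK^2w_0=1$. Summing over legs and trips gives

$$
\sum_k\sum_{i\le I+1}\hat{\mathbb E}[W^k_iX^k_i]\le Q+1+\sum_k\sum_{i\le I}\langle\mu^k_{i+1}-\nu^k_i,V^k_{i+1}\rangle .
$$

Since $W_{i+1}\ge W_i$, each inner product is at most $D\,\hat{\mathbb E}[W_{i+1}-W_i]$. These terms telescope, so the last double sum is at most $\beta DG$.

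For the left side, set $X_0=0$ and note that $X_{i-1}+X_i\le2B+D\le3B$. Hence

$$
e^{\beta X}-1=\sum_iW_ie^{\beta X_{i-1}}\big(e^{\beta X_i}-1\big)\le\beta e^{3\beta B}\sum_iW_iX_i .
$$

The left side is therefore at least $e^{-3\beta B}G$, which also holds for $\beta=0$. We obtain $(1-4\beta B)G\le Q+1$, and the first claim follows from $4\beta B\le\frac12$.

Finally, every demand of trip $k$ is at most $\hat{\mathbb E}[e^{\beta X^k}]\le1+\beta G\le1+2\beta(DK+1)\le2K$. ∎

### A.3 Proof of Lemma 3

Fix $\theta\in\Theta$ and write $\psi=\psi_\theta$. On $[0,1]$ this function is convex, its slope lies in $[1,\frac1{1-\theta}]$, and $\psi(0)=0$. By Jensen's inequality, for $u\in[0,1]$, $b\ge0$ and a random variable $U\in[0,1]$,

$$
u\le b+\mathbb E[U]\quad\Longrightarrow\quad\psi(u)\le\frac b{1-\theta}+\mathbb E[\psi(U)]. \tag{6}
$$

Fix a lane with $n\ge1$ trips. Sums over $k$ below run over this lane. Write $T=T^\pi$, and let $u_i(s)$ be the probability that $\pi$ is at $s\in S$ at age $(i-1)B+1$. Then $\|u_{i+1}\|_1$ is the probability that $\pi$ makes more than $iB$ moves. It follows that

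$$
\sum_{i\ge2}\|u_i\|_1\le\frac TB,\qquad\|u_{I+1}\|_1\le\frac TH .
$$

Following $\pi$ with transitions $P$ is one option in the backward induction that defines $V_i^k$. So Eq. (6) gives

$$
\Big\langle u_i,\psi\Big(\frac{V^k_i}D\Big)\Big\rangle\le\frac1{(1-\theta)D}\sum_{h\in\text{leg }i}\langle q^\pi_h,\hat c^k_h\rangle+\Big\langle u_{i+1},\psi\Big(\frac{\hat V^k_{i+1}}D\Big)\Big\rangle. \tag{7}
$$

By Lemma 2 we may apply Lemma 1(b) to every toll. For $2\le i\le I$ and $h\le H$, it gives

$$
\sum_k\psi\Big(\frac{\hat V^k_i(s)}D\Big)\le\sum_k\psi\Big(\frac{V^k_i(s)}D\Big)+\frac\Lambda\theta,
\qquad
\sum_k\hat c^k_h(s,a)\le\frac{\sum_kc^k_h(s,a)}{1-\theta}+\frac\Lambda\theta .
$$

Sum Eq. (7) over $k$ and $i$. The vectors $u_i$ and $q_h^\pi$ do not depend on $k$, so these two bounds apply and the junction terms telescope. Using $\psi(u)\ge u$ and $\psi(1)\le2$, we get

$$
\sum_kV^k_1(s_0)\le\frac{\sum_kJ^\pi_k}{(1-\theta)^2}+\frac{2T\Lambda}\theta+\frac{DT\Lambda}{B\theta}+\frac{2nDT}H\le(1+6\theta)\sum_kJ^\pi_k+\frac{4T\Lambda}\theta .
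$$

Let $\Delta=\sum_k(V_1^k(s_0)-J_k^\pi)$. Fares are at most $D$, so $\Delta\le Dn$, and $\Delta\le0$ if $\sum_kJ^\pi_k\ge Dn$. In all cases, $\Delta\le6\theta Dn+4T\Lambda/\theta$.

Put $\theta^*=\sqrt{T\Lambda/(Dn)}\ge1/\sqrt{DK}$. If $\theta^*<\frac12$, choose $\theta\in\Theta\cap[\theta^*,2\theta^*)$. Otherwise use $Dn\le2\sqrt{DTn\Lambda}$. Either way,

$$
\Delta\le\min\big\{Dn,\ 16\sqrt{DTn\Lambda}\big\}.
$$

The three lanes with first index $m$ hold $K_m$ trips in total. Summing over lanes and using $16\sqrt3\le28$ proves the lemma. ∎

### A.4 Proof of Theorem 1

Condition on the history up to the departure of trip $k$, which determines its plan. Until it switches, the real trip has the law of the planned trip. Afterwards its expected time is at most $D$. So it ends almost surely, and its conditional expected cost is at most $G_k$. Lemmas 2 and 3 complete the proof. ∎

## Appendix B: Proof of Theorem 2

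We *charge* a move its true cost if the trip has not switched, and $1$ if it has. Let $\tilde C_t$ be the total charge through step $t$. Each trip has a *potential* $F\ge1$, defined as follows.

- For an unswitched trip at age $h$ in state $s$, it is $\hat{\mathbb E}[\exp(\beta\cdot\text{planned cost from age }h\text{ on})\mid s_h=s]$.
- For a switched trip in state $s$, it is $1+\beta T^{\pi^f}(s)$.
- At the goal, it is $1$.

The cost sequence is fixed and plans are determined at departure, so the potentials are functions of the history. The potential of trip $k$ at departure is $F_0^k=1+\beta G_k$.

Consider one step of one trip. After its decision is drawn, let $\tilde c$ be its charge, $\tilde P$ its next-state distribution, and $F'(s')$ the potential it would have at $s'$. With $\gamma=\beta/(1+\beta D)$, we claim that

$$
\mathbb E\big[e^{\gamma\tilde c}\langle\tilde P,F'\rangle\big]\le F, \tag{8}
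$$

where the expectation is over the decision.

For a switched trip, the Bellman equation gives $\langle\tilde P,F'\rangle=F-\beta$, which is at most $e^{-\gamma}F$ because $F\le1+\beta D$. For an unswitched trip, $F$ is the average over decisions of $e^{\beta\tilde c}\langle\tilde P,F'\rangle$ for a planned action and $e^{\beta D}$ for a switch. For a planned action we use $\gamma\le\beta$. For a switch, the previous case gives $e^\gamma\langle\tilde P,F'\rangle\le1+\beta D\le e^{\beta D}$. This proves Eq. (8).

Let $F^k_t$ be the potential of trip $k$ after step $t$, and define

$$
Z_t=e^{\gamma\tilde C_t/2}\prod_{k:\,t_k\le t}\sqrt{F^k_t/F^k_0}. \tag{9}
$$

The square roots are needed only in Appendix E. A departing trip enters the product with factor one. Decisions of different trips are conditionally independent, and so are their transitions given the decisions. By Jensen's inequality and Eq. (8), $Z_t$ is a nonnegative supermartingale with $Z_0=1$.

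By Ville's inequality, with probability at least $1-\delta$ we have $Z_t\le1/\delta$ for all $t$. Since $F^k_t\ge1$ and $\log F_0^k\le\beta G_k$, this gives $\gamma\tilde C_t\le\beta G+2\log\frac1\delta$. Lemma 2 and $Q\le DK$ now yield

$$
\sum_kC_k\le(1+\beta D)\Big(G+\frac2\beta\log\frac1\delta\Big)\le Q+1+10\beta B(DK+1)+\frac3\beta\log\frac1\delta .
$$

The theorem follows from Lemma 3 and the choice of $\beta$. ∎

## Appendix C: Proof of Theorem 3

The masses and prices are deterministic functions of the costs. By construction, the toll of $(s,a)$ quotes exactly $p_t(s)$ at demand $x_t(s,a)\le K$. Its true value lies in $[0,1]$ and arrives before its next round at step $t+2$. Write $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$ and $Q=\sum_{t\le K}V_t(s_0)$.

**The fares cover the costs.** Let $z_t$ be the total mass that switches at step $t$. Mass switches only where $V_t(s)=D$. Hence, for $t\le K$,

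$$
\langle x_t,V_t\rangle=\langle\mu_t,V_t\rangle-Dz_t,\qquad\langle x_t,PV_{t+1}\rangle=\langle\mu_{t+1},V_{t+1}\rangle-V_{t+1}(s_0)\mathbb I\{t<K\}.
$$

Lemma 1(a), summed over the $2|S||A|$ tolls, gives

$$
\sum_{t\le K}\langle x_t,c_t+PV_{t+1}-V_t\rangle\le\frac{D+1}{KH}\le1.
$$

Substitute the two identities and use $\langle\mu_{K+1},V_{K+1}\rangle=Dz_{K+1}$. The sum telescopes, and we obtain

$$
\mathbb E\Big[\sum_kC_k\Big]\le\sum_{t\le K}\langle x_t,c_t\rangle+D\sum_{t\le K+1}z_t\le Q+1 .
$$

**The fares are competitive.** Fix a proper $\pi$ with $T=T^\pi$, and fix $\psi=\psi_\theta$. Let $y_t=\sum_{h\le t}q^\pi_h$, the flow of $\pi$ at step $t$ under one departure per step. Apply Lemma 1(b) to both parities on each time interval $[h,K]$, multiply by $q^\pi_h(s,a)$, and sum. This gives

$$
\sum_{t\le K}\langle y_t,\psi(p_t)-\psi(v_t)\rangle\le\frac{2T\Lambda}\theta .
$$

By Eq. (6), $\psi(v_t)\le\frac{c_t}{(1-\theta)(D+1)}+P\psi(p_{t+1})$. Flow conservation gives

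$$
\langle y_t,P\psi(p_{t+1})\rangle=\langle y_{t+1},\psi(p_{t+1})\rangle-\psi(p_{t+1}(s_0)).
$$

The sum telescopes again, with boundary term $\langle y_{K+1},\psi(p_{K+1})\rangle\le2T$. Since $\sum_{t\le K}\langle y_t,c_t\rangle\le\sum_kJ_k^\pi$, we get

$$
Q\le\frac{\sum_kJ^\pi_k}{1-\theta}+(D+1)\Big(\frac{2T\Lambda}\theta+2T\Big)\le(1+2\theta)\sum_kJ^\pi_k+\frac{6DT\Lambda}\theta .
$$

As in Appendix A.3, $Q\le DK$ then implies

$$
Q-\sum_kJ_k^\pi\le\min\Big\{DK,\ 2\theta DK+\frac{6DT\Lambda}\theta\Big\}.
$$

The same choice of $\theta$, now with $\theta^*=\sqrt{T\Lambda/K}$, bounds this by $10D\sqrt{TK\Lambda}$. ∎

## Appendix D: Proofs for Section 3.4

### D.1 Proof of Theorem 4

**The MDP.** Let $\ell=D/4$ and $n=\lfloor T/(2\ell)\rfloor$, so that $n\ge\max\{2,T/D\}$. There are $n$ forks, and the first is $s_0$. From each fork, two disjoint *corridors* of $2\ell$ moves lead to the next fork, or to $g$ after the last one. A separate *exit road* of $\ell$ moves leads from each fork to $g$. Inside a corridor or exit road, all actions move forward.

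There are at most $5\ell n\le3T$ states, and every trip lasts at most $T$ steps. The diameter is $3\ell-1\in(D/2,D]$. Each state can be visited at only one age, so costs can be assigned separately for each departure time.

**The costs.** Fix $m$ with $K_m\ge1$. Since $B\le8(\ell+d)$, each window splits into at most eight pieces of length at most $\ell+d$. In each of the $K_m$ windows with at least $m$ departures, select a piece with at least $m/8$ departures. Its trips form a *group* $j$. Let $\omega_j\le1$ be $m/8$ divided by the size of the group. Trips outside the groups have zero costs everywhere.

Draw independent Bernoulli variables $Y_{j,i,b}$ with mean $1/n$, one for each group $j$, fork $i$ and corridor $b\in\{0,1\}$. For group $j$, each exit move costs $\omega_j$. In corridor $(i,b)$ the first $\ell$ moves are free, and each of the last $\ell$ moves costs $\omega_jY_{j,i,b}$.

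**The learner's cost.** Suppose a trip of group $j$ decides at fork $i$ at time $t$. The earliest cost that depends on $Y_{j,i,b}$ occurs no sooner than step $t-(\ell+d-1)+\ell=t-d+1$, so it has not been revealed. Entering corridor $(i,b)$ is therefore independent of $Y_{j,i,b}$.

Each corridor entered thus costs $\omega_j\ell/n$ in expectation. A trip either enters $n$ corridors or pays $\omega_j\ell$ for an exit, so its expected cost is at least $\omega_j\ell$. The learner's expected total is at least $m\ell K_m/8$.

**The best policy's cost.** Choosing the better corridor at every fork costs $\frac{m\ell}8\sum_i\min_b\sum_jY_{j,i,b}$. With $\Delta=\sum_j(Y_{j,1,0}-Y_{j,1,1})$, its expectation is

$$
\frac{m\ell}8\Big(K_m-\frac n2\,\mathbb E|\Delta|\Big).
$$

The variance of $\Delta$ is $\tau^2=\frac{2K_m}n(1-\frac1n)\ge K_m/n$. Its summands are independent, symmetric and in $\{-1,0,1\}$, so $\mathbb E[\Delta^4]\le\tau^2+3\tau^4$. By Hölder's inequality,

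$$
\mathbb E|\Delta|\ge\frac{\tau^3}{\sqrt{\mathbb E[\Delta^4]}}\ge\frac12\min\{\tau^2,\tau\}.
$$

The expected regret is therefore at least

$$
\frac{m\ell}{32}\min\big\{K_m,\sqrt{nK_m}\big\}\ge\frac m{128}\min\big\{DK_m,\sqrt{DTK_m}\big\}.
$$

Since $\sum_{m\le K}1/m\le1+\log K$, some $m$ makes this at least $\Psi(T)/(128(1+\log K))$. Some realization of the costs gives at least the average regret. ∎

### D.2 Proof of Theorem 5

Use the same MDP with $T/2$ in place of $T$, so that $n\ge T/(2D)$. Precede it by a free approach road of $b=\lfloor T/2\rfloor$ moves, with a separate exit road from each of its states. Form $K'=\lfloor K/b\rfloor$ groups of $b$ consecutive trips, and assign costs as before with $\omega_j=1$.

All trips of group $j$ depart before any cost depending on its variables $Y_{j,i,\cdot}$ occurs. For a committed learner their routes are thus independent of these variables. The calculation above gives expected regret at least

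$$
\frac{b\ell}4\min\big\{K',\sqrt{nK'}\big\}=\Omega\big(\min\{DK,\ T\sqrt{DK}\}\big). \qquad ∎
$$

## Appendix E: Analysis of SSP-TOLL2

### E.1 Confidence sets

Call epoch $e$ *good* if, for all $s,a,s'$,

$$
\Big|\sqrt{\bar P_e(s'\mid s,a)}-\sqrt{P(s'\mid s,a)}\Big|\le\rho_e(s,a).
$$

The empirical mean $\bar y$ of $n$ Bernoulli samples with mean $y$ satisfies $\Pr[n\,\mathrm{KL}(\bar y\|y)\ge u]\le2e^{-u}$ by Chernoff's bound. Moreover, $\mathrm{KL}(\bar y\|y)\ge(\sqrt{\bar y}-\sqrt y)^2$. A union bound over $s,a,s'$ and $n$ shows that all epochs are good with probability at least $1-\delta/2$.

In a good epoch, $\mathcal P_e(s,a)$ contains $P(\cdot\mid s,a)$. For a visited pair this holds because both distributions are supported on a common set of at most $\Gamma$ states. For an unvisited pair it holds because $\rho_e^2\ge2$.

The value iteration for Eq. (4) is then nondecreasing and bounded by $T^{\pi^f}$. Its limit therefore solves Eq. (4) and is at most $D$. If all epochs are good, we always have $\hat D\le D$ and $\hat B\le B$.

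### E.2 Changing measure in one move

**Lemma 4.** *Fix a good epoch $e$, a pair $(s,a)$ and $\tilde P\in\mathcal P_e(s,a)$. Write $P=P(\cdot\mid s,a)$ and $\kappa=100\,\Gamma\rho_e(s,a)^2$. Let $F'\ge1$ and $F''\ge0$ be functions of the next state, with $F''=F'$ at unsurprising states and $F''\le4$ at surprising states. Then*

$$
\big\langle P,\sqrt{F''}\big\rangle\le e^\kappa\sqrt{\langle\tilde P,F'\rangle}.
$$

*Proof.* Write $\rho=\rho_e(s,a)$ and $\xi(s')=\sqrt{P(s')}-\sqrt{\tilde P(s')}$. By the triangle inequality, $\|\xi\|_2^2\le4\Gamma\rho^2$. Let $U$ be the set of unsurprising states.

Outside $U$ we have $2\sqrt{\tilde P}<\sqrt P+2\rho$. Thus $\sqrt P<2\xi+2\rho$, and $P\le8\xi^2+8\rho^2$. Summing over the support of $P$ gives $P(U^c)\le40\Gamma\rho^2$.

On $U$ we have $\tilde P>0$ and $\sqrt P\le2\sqrt{\tilde P}$, so $(P-\tilde P)^2/\tilde P\le9\xi^2$. Everywhere, $\tilde P-2P\le2\xi^2$. Therefore

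$$
\sum_U\frac{P^2}{\tilde P}=1+\sum_U\frac{(P-\tilde P)^2}{\tilde P}+\sum_{U^c}(\tilde P-2P)\le1+36\Gamma\rho^2 .
$$

Apply Cauchy–Schwarz on $U$, and use $\langle\tilde P,F'\rangle\ge1$ for the remaining states:

$$
\big\langle P,\sqrt{F''}\big\rangle\le\Big(\sqrt{1+36\Gamma\rho^2}+80\Gamma\rho^2\Big)\sqrt{\langle\tilde P,F'\rangle}\le e^\kappa\sqrt{\langle\tilde P,F'\rangle}. \qquad ∎
$$

### E.3 Proof of Theorem 6

**One phase.** Consider the phase with $\hat D=2^r$, if it occurs. Define charges and potentials as in Appendix B, with $\hat D$ in place of $D$ and the current $\tilde T_e$ in place of $T^{\pi^f}$. Eq. (8) still holds, where $\tilde P$ is now the distribution assumed by the plan or by Eq. (4).

This $\tilde P$ lies in the current confidence set, because every unswitched trip departed in the current epoch. At most $L$ trips are inherited from earlier phases. They have already switched, so their initial potentials $F_0^k$ are at most $e^{\beta\hat D}$. When the phase ends, we set all potentials to one.

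Call a step *closing* if it ends an epoch. Whether a step is closing is determined by the actions, before the transitions are drawn. There are two cases.

- In a closing step, every new potential is at most $e^{\beta\hat D}\le e^{\beta\hat D}\langle\tilde P,F'\rangle$.
- In any other step of a good epoch, Lemma 4 applies to each trip, because the potential after a surprising move is at most $1+\beta\hat D\le4$.

Let $n_t$ be the number of closing steps of the phase through time $t$. Let $\Sigma_t$ be the sum of $\kappa$ over all moves in its other steps. Define $Z_t$ by Eq. (9) for the trips and charges of the phase, and consider

$$
Z_t\exp\big(-\Sigma_t-\tfrac12\beta\hat DLn_t\big),
$$

replaced by zero from the first epoch that is not good.

Condition on the decisions of a step. In both cases above, the process is multiplied in expectation by at most $\prod\sqrt{e^{\gamma\tilde c}\langle\tilde P,F'\rangle/F}$, with the product over the trips on the road. By independence of the decisions, Jensen's inequality and Eq. (8), this product has mean at most one. So the process is a supermartingale.

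Apply Ville's inequality with failure probability $\delta/2^{r+2}$ in phase $r$. With probability at least $1-\delta$, all epochs are good, and at all times in all phases,

$$
\tilde C_t\le(1+\beta\hat D)\Big[G+\hat DL(n_t+1)+\frac2\beta\Big(\Sigma_t+\log\frac{2^{r+2}}\delta\Big)\Big]. \tag{10}
$$

Here $G$ refers to the completed plans of the trips that have departed in the phase by time $t$. We work on this event from now on.

**Summing the errors.** Fix a time, and let $N\ge1$ be the number of moves made by all trips so far. Put $\iota=\log(16D|S||A|N/\delta)$.

Each closing step doubles some count or raises it from zero. Hence $n_t\le|S||A|(1+\log_2N)$.

Let $n^e(s,a)$ count the visits to $(s,a)$ in non-closing steps of epoch $e$. Then $n^e<N^e_+$, so $n^e=0$ when $N^e=0$. Otherwise $n^e/N^e\le\log_2(1+n^e/N^e)$, and these logarithms sum over epochs to at most $\log_2N$. Hence $\Sigma_t=O(\Gamma|S||A|\iota^2)$.

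Insert these bounds, Lemma 2 and the value of $\beta$ into Eq. (10). There are at most $1+\log_2D$ phases, so the total charge so far is at most

$$
Q+O(\iota^3)\Big(\sqrt{DB\Gamma|S||A|K}+B\Gamma|S||A|+D|S||A|L\Big), \tag{11}
$$

where $Q\le DK$ sums the fares over all phases.

**All trips end.** A trip makes at most $KD+B$ moves before it switches, and every later move is charged one. So $N$ is at most $K(KD+B)$ plus the quantity (11), which depends on $N$ only through $\iota^3$. Thus $N$ is bounded at all times by a fixed polynomial in $K,B,|S|,|A|$ and $1/\delta$. In particular, all trips end and $\iota=\tilde O(1)$.

**Bounding the fares.** Apply Lemma 3 in each phase. Its bound involves Eq. (1) with $\hat D\le D$, with a subset of the trips, and with windows of length $\hat B$, which subdivide the windows of length $B$. The first two changes can only decrease Eq. (1).

Subdividing cannot increase it either. Suppose a window with $n'+n''$ departures is split into parts with $n'$ and $n''$ departures. Start from the nonincreasing sequence $(K_m)$ that counts the other windows and the first part. The unsplit window adds one to the entries $n'+1,\dots,n'+n''$. The split window instead adds one to the entries $1,\dots,n''$, which are at least as large. Since $y\mapsto\min\{Dy,\sqrt{DTy}\}$ is concave, the second increase is no larger than the first.

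Hence $Q\le\sum_kJ_k^\pi+\tilde O(\Psi(T^\pi))$ for every proper $\pi$. The total cost is at most the total charge, so Eq. (11) proves the theorem. ∎
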